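# Balanced Random Kitchen Sinks: Trading the weight constraint for optimal penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with bounded weights recalls a piece of advice from Machiavelli (*The Prince*, Chapter VI, paraphrased):

> *A prudent archer whose target is far away aims well above it. He has no wish to hit the sky. The high aim is what carries the arrow to the mark.*

Rahimi and Recht compare a random shallow network with the best mixture of features whose weights lie in a box, and their analysis confines the network to that box. We ask how small the excess risk can be made for a given family of features, and whether the box helps. For the quadratic loss and arbitrary binary labels, we determine the minimax excess risk for every feature family and input distribution, up to a universal factor and an additive parametric term. It is attained by a ridge estimator with one penalty per feature, and the penalties are computed without labels. With $m$ examples, $K\le m$ random features and an unknown input distribution, the additional cost is $O(1/K+(mK)^{-1/3})$, which is sharp. On decision stumps, the box can force an excess risk of order $m^{-1/2}$ where $m^{-2/3}$ is achievable.

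## 1 Introduction

The Random Kitchen Sinks procedure [1] draws $K$ nonlinearities at random and fits their weights subject to $\|\alpha\|_\infty\le C/K$. Its guarantee, of order $C/\sqrt m+C/\sqrt K$, depends on this constraint and is the same for all features. The experiments in [1] use the quadratic loss and discard the constraint. This suggests a question: *for a given feature family, what is the best guarantee that any learner can offer, and what should take the place of the constraint?*

Let $\phi:\mathcal X\times\Omega\to[-1,1]$ be measurable, with $\mathcal X$ and $\Omega$ standard Borel spaces, and write $\phi_w=\phi(\cdot;w)$. For a distribution $p$ on $\Omega$ and a scalar $C>0$, the comparison class of [1] is

$$\mathcal F_p=\Big\{C\,\mathbb E_{w\sim p}\,\beta(w)\phi_w\ \Big|\ |\beta|\le1\Big\}.$$

Examples $(x_i,y_i)$ are iid, with $x_i\sim\mu$ and $y_i\in\pm1$. Nothing is assumed about $\eta(x)=\mathbb E[y\mid x]$. With inner products in $L_2(\mu)$, the risk and the excess risk are

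$$\mathbf R[f]=\mathbb E(y-f(x))^2=1-2\langle\eta,f\rangle+\|f\|^2,\qquad \mathbf X[f]=\mathbf R[f]-\min_{\mathcal F_p}\mathbf R .$$

Our benchmark is the minimax excess risk from $m$ examples,

$$\mathcal E_m=\inf_{\hat f}\ \sup_\eta\ \mathbb E\,\mathbf X[\hat f].$$

The infimum is over all learners. They may know $\mu$, tune their nonlinearities on the labels, and return any function.

The following algorithm competes with this benchmark without knowing $\mu$.

---

**Algorithm 1** Balanced Random Kitchen Sinks.

---

**Input:** $2m$ examples, features $\phi$, a distribution $p$, an integer $K$, and a scalar $C\le\sqrt m$.

**Output:** The function $\sum_k\alpha_k\phi(x;w_k)$, clipped to $[-1,1]$.

1. Sample $w_1,\dots,w_K$ independently from $p$, and let $z_i=(\phi(x_i;w_k))_{k\le K}$.
2. Form $G=\frac1m\sum_{i>m}z_iz_i^\top$. Set $\lambda_0=6(C^2/m)^{2/3}$ and $\lambda_1=\dots=\lambda_K=\lambda_0$.
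3. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, repeat the following simultaneous update until no $\lambda_k$ changes by more than a factor of 2:
$$\Sigma\leftarrow\tfrac{C^2}{K}\Lambda^{-1/2}G\Lambda^{-1/2},\qquad \lambda_k\leftarrow\lambda_0+\sqrt{\tfrac{K\lambda_k}{m}\big[\Sigma^2(I+\Sigma)^{-2}\big]_{kk}} .$$
4. Choose $\alpha\in\mathbb R^K$ to minimize
$$\frac1m\sum_{i\le m}(y_i-\alpha^\top z_i)^2+\frac K{C^2}\sum_k\lambda_k\alpha_k^2 .$$

---

Step 3 reads no labels and ends after $O(\log\log(3+m/C^2))$ passes. We write $a\lesssim b$ when $a$ is at most a universal constant times $b$, and $a\asymp b$ when this holds in both directions.

**Theorem 1** (Main result). *For every $\phi$, $p$, $\mu$ and $\eta$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathbf X[\hat f]\ \lesssim\ \mathcal E_{2m}+\frac{C^2}K+\left(\frac{C^4}{m\min(m,K)}\right)^{1/3}.\tag{1}$$

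The theorem rests on a formula for $\mathcal E_m$. A *penalty* is a positive measurable function $\lambda$ on $\Omega$ that is bounded and bounded away from zero. It defines two operators on $L_2(\mu)$ and a cost:

$$T=C^2\,\mathbb E_w\frac{\phi_w\otimes\phi_w}{\lambda(w)},\qquad W=T(I+T)^{-1},\qquad J(\lambda)=\mathbb E_w\lambda(w)+\frac{\operatorname{tr}W^2}m .$$

We call $\lambda$ *balanced with floor* $\lambda_0>0$ if

$$\lambda=\lambda_0+\ell_\lambda,\qquad \ell_\lambda(w)=C\sqrt{\tfrac1m\big\langle\phi_w,\,T(I+T)^{-2}\phi_w\big\rangle}.\tag{2}$$

Step 3 iterates this equation for the sampled features and inputs.

**Theorem 2** (The minimax excess risk). *For every $\phi$, $p$, $\mu$, $C$ and $m$,*

$$\mathcal E_m\ \le\ \inf_\lambda J(\lambda)\ \lesssim\ \mathcal E_m+\frac{C^2}m .$$

*Moreover, the balanced penalty with any floor $\lambda_0\ge C^2/m$ satisfies $J(\lambda)\lesssim\mathcal E_m+\lambda_0$.*

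Since $\operatorname{tr}W^2\le\frac14\operatorname{tr}T$, a constant penalty gives $\mathcal E_m\le C/\sqrt m$. So (1) recovers the rate $C/\sqrt m$ once $K\ge C\sqrt m$, and it improves on that rate when the features allow.

Section 2 proves both theorems. Section 4 shows that the dependence on $K$ is sharp, and that the box constraint and a single common penalty can each lose a power of $m$.

## 2 Proof of the Main Theorem

The argument has three parts:

1. A balanced penalty exists, and the cost of any penalty bounds $\mathcal E_m$ from above (Lemmas 1 and 2).
2. A balanced penalty yields a prior on $\eta$ under which no learner does much better than that cost (Lemmas 3 and 4).
3. Replacing $p$ and $\mu$ by samples costs only the last two terms of (1) (Lemma 5 and a perturbation argument).

Fix a penalty. Let $u(x)\in L_2(p)$ be the function $w\mapsto C\phi(x;w)/\sqrt{\lambda(w)}$, and let $(U\theta)(x)=\langle u(x),\theta\rangle$. Then $T=UU^*$. Put $\Sigma=U^*U=\mathbb E\,u(x)\otimes u(x)$. The operator $W$ has kernel

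$$W(x,x')=\langle u(x),(I+\Sigma)^{-1}u(x')\rangle .$$

Taking $\theta=\beta\sqrt\lambda$ shows that

$$\text{every }f\in\mathcal F_p\text{ equals }U\theta\text{ for some }\theta\text{ with }\|\theta\|^2\le\mathbb E\lambda.\tag{3}$$

Hence the objective $L(\theta)=\mathbf R[U\theta]+\|\theta\|^2$, which is minimized at $\theta^*=(I+\Sigma)^{-1}U^*\eta$, satisfies

$$L(\theta^*)\le\min_{\mathcal F_p}\mathbf R+\mathbb E\lambda.\tag{4}$$

Write $\psi(X)=X(I+X)^{-1}$, so that $\operatorname{tr}W^2=\|\psi(T)\|_{HS}^2=\|\psi(\Sigma)\|_{HS}^2$. For positive trace-class operators and $c\ge1$,

$$\|\psi(X)-\psi(Y)\|_{HS}\le\|X-Y\|_{HS},\qquad X\preceq cY\ \Rightarrow\ \|\psi(X)\|_{HS}\le c\|\psi(Y)\|_{HS}.\tag{5}$$

The first follows from $\psi(X)-\psi(Y)=(I+X)^{-1}(X-Y)(I+Y)^{-1}$, and the second by comparing eigenvalues.

**Lemma 1** (The balanced penalty). *The map $\lambda\mapsto\lambda_0+\ell_\lambda$ contracts the distance $\sup_w|\log(\lambda(w)/\lambda'(w))|$ by a factor of 2, and it has a unique fixed point. At the fixed point, with $D=\mathbb E\ell_\lambda$,*

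$$\operatorname{tr}W^2/m\le D,\qquad J(\lambda)\le\lambda_0+2D.\tag{6}$$

*Proof.* If $\lambda$ and $\lambda'$ are within a factor $c$, then so are $T$ and $T'$ in the semidefinite order. For invertible $X\succ0$ we have $X(I+X)^{-2}=(X+2I+X^{-1})^{-1}$. Sums and inverses preserve being within a factor $c$. Apply this to $T+\delta I$ and $T'+\delta I$, and let $\delta\to0$. It follows that $\ell_\lambda$ and $\ell_{\lambda'}$ are within a factor $\sqrt c$, and adding $\lambda_0$ preserves this.

The map takes values in $[\lambda_0,\lambda_0+C/(2\sqrt m)]$, so Banach's fixed point theorem applies. Finally, the definition of $T$ gives $\mathbb E[\ell_\lambda^2/\lambda]=\operatorname{tr}W^2/m$, and $\ell_\lambda\le\lambda$ at the fixed point. $\square$

The contraction gives the stated number of passes in step 3. It also shows that step 3 stops within a factor of 2 of the fixed point, which by (5) changes $J$ by at most a factor of 4.

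**Lemma 2** (Upper bound). *For any penalty, $\hat f=\frac1m\sum_{i\le m}y_iW(\cdot,x_i)$ satisfies $\mathbb E\,\mathbf X[\hat f]\le J(\lambda)$.*

*Proof.* The estimator has mean $W\eta=U\theta^*$ and variance at most $\operatorname{tr}W^2/m$. Its expected risk is therefore at most $L(\theta^*)+\operatorname{tr}W^2/m$. Now apply (4). $\square$

For the lower bound, let $\xi$ be the centered Gaussian field with covariance $S(x,x')=W(x,x')/m$. The next lemma, proved in Appendix A, says that functions of small norm in $\mathcal F_p$ already correlate well with $\xi$.

**Lemma 3** (Local width). *Let $\lambda$ be balanced, with $D\ge\lambda_0$, and let $\mathcal L=\{f\in\mathcal F_p:\|f\|^2\le4D\}$. Then $\mathbb E\sup_{f\in\mathcal L}\langle\xi,f\rangle\ge bD$, where $b=1/6000$.*

**Lemma 4** (Lower bound). *If $\lambda$ is balanced and $D\ge\lambda_0\ge C^2/m$, then $\mathcal E_m\gtrsim D$.*

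*Proof.* The floor and (6) give

$$|S(x,x')|\le\frac{C^2}{m\lambda_0}\le1,\qquad \iint S^2\,d\mu\,d\mu=\frac{\operatorname{tr}W^2}{m^2}\le\frac Dm.\tag{7}$$

Let $a=\sqrt{2/\pi}$, $t^2=a^2b^2/96$, and $\sigma(x)^2=1-t^2S(x,x)\ge\frac12$. Draw $\xi$ once, and generate labels by

$$y_i=\operatorname{sign}(o_i),\qquad o_i=t\xi(x_i)+\sigma(x_i)e_i,$$

with independent standard normals $e_i$. Then $\eta=2\Phi(t\xi/\sigma)-1$, where $\Phi$ is the normal distribution function. We bound the risks of the learner and of the best comparator, averaged over this prior.

*The learner.* Reveal the values $o_i$ as well. The posterior of $t\xi(x)$ is Gaussian, with some mean $\hat\xi(x)$ and variance $v(x)$. Given the inputs, the covariance matrix of $(o_i)$ is at least $I/2$. Hence $\hat\xi(x)$ has second moment at most $2t^4\sum_iS(x,x_i)^2$, and (7) gives $\mathbb E\|\hat\xi\|^2\le2t^4D$.

The posterior mean of $\eta$ is $\bar\eta=2\Phi(\hat\xi/\sqrt{\sigma^2+v})-1$, so $\bar\eta^2\le\frac4\pi\hat\xi^2$. Every learner therefore has

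$$\mathbb E\,\mathbf R[\hat f]\ge1-\mathbb E\|\bar\eta\|^2\ge1-3t^4D.\tag{8}$$

*The comparator.* Write $\eta=at\xi+r$. Standard normals $g,g'$ with correlation $\rho$ satisfy $\mathbb E[g'\operatorname{sign}g]=a\rho$ and $\mathbb E[\operatorname{sign}g\operatorname{sign}g']=\frac2\pi\arcsin\rho$. Consequently

$$\mathbb E\,r(x)r(x')=\tfrac2\pi\big(\arcsin(t^2S(x,x'))-t^2S(x,x')\big),$$

which is at most $t^6S(x,x')^2$ in absolute value. By (7) and $|\phi|\le1$, we get $\mathbb E\langle r,\phi_w\rangle^2\le t^6D/m$. Thus

$$\mathbb E\sup_{f\in\mathcal F_p}\langle r,f\rangle=C\,\mathbb E|\langle r,\phi_w\rangle|\le Ct^3\sqrt{D/m}\le t^3D .$$

With Lemma 3 and $t^2\le ab/2$, this gives $\mathbb E\sup_{\mathcal L}\langle\eta,f\rangle\ge abtD/2$. Take $s=abt/8$. Since $s\mathcal L\subset\mathcal F_p$,

$$1-\mathbb E\min_{\mathcal F_p}\mathbf R\ \ge\ sabtD-4s^2D\ =\ 6t^4D .$$

Together with (8), this gives $\mathcal E_m\ge3t^4D$. $\square$

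*Proof of Theorem 2.* Lemma 2 gives $\mathcal E_m\le\inf J$. Let $\lambda$ be balanced with floor $\lambda_0\ge C^2/m$. If $D<\lambda_0$, then $J(\lambda)\le3\lambda_0$ by (6), and $\mathcal E_m\ge0$, as the case $\eta=0$ shows. Otherwise $J(\lambda)\le3D\lesssim\mathcal E_m$ by Lemma 4. The choice $\lambda_0=C^2/m$ gives the bound on $\inf J$. $\square$

The estimator of Lemma 2 needs $\mu$. The next lemma, proved in Appendix B, shows that ordinary ridge regression does nearly as well after clipping.

**Lemma 5** (Clipped ridge regression). *Let $u(x)\in\mathbb R^K$ satisfy $\|u(x)\|^2\le m\epsilon$, with $\epsilon\le1/6$. Let $\hat\theta$ minimize $\frac1m\sum_{i\le m}(y_i-\langle u(x_i),\theta\rangle)^2+\|\theta\|^2$, and let $\hat f$ be $U\hat\theta$ clipped to $[-1,1]$. Then*

$$\mathbb E\,\mathbf R[\hat f]\le L(\theta^*)+200\Big(\frac{\operatorname{tr}W^2}m+\epsilon^2\Big).$$

*Proof of Theorem 1.* Let $\hat p$ be the empirical distribution of the $w_k$, and $\hat\mu$ that of $x_{m+1},\dots,x_{2m}$. Let $\hat\lambda$ be the penalty found in step 3. We display the dependence of $J$ and $\mathcal E_m$ on the two distributions. Put $\epsilon=C^2/(m\lambda_0)$, and note that $\epsilon\le1/6$, $\epsilon^2\le\lambda_0$ and $\lambda_0\ge C^2/m$.

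If $f^*=C\,\mathbb E\beta\phi_w$ minimizes $\mathbf R$ over $\mathcal F_p$, then $\frac CK\sum_k\beta(w_k)\phi_{w_k}\in\mathcal F_{\hat p}$ has mean $f^*$ and variance at most $C^2/K$. Hence $\mathbb E\min_{\mathcal F_{\hat p}}\mathbf R\le\mathbf R[f^*]+C^2/K$.

Step 4 is the ridge regression of Lemma 5 with $u(x)_k=C\phi(x;w_k)/\sqrt{K\hat\lambda_k}$, and these features are independent of the first $m$ examples. Lemma 5 and (4) give

$$\mathbb E\,\mathbf X[\hat f]\lesssim\frac{C^2}K+\lambda_0+\mathbb E\,J(\hat\lambda;\hat p,\mu).\tag{9}$$

Next we compare $\mu$ with $\hat\mu$. Let $\bar G=\mathbb E[G\mid w_1,\dots,w_K]$ and

$$\Delta=\frac{C^4}{mK^2\lambda_0^2}\|G-\bar G\|_{HS}^2 .$$

Each entry of $G$ has conditional variance at most $1/m$, so $\mathbb E\Delta\le\epsilon^2\le\lambda_0$. Applying (5) to the matrices $\Sigma$ shows that, simultaneously for all penalties $\lambda\ge\lambda_0$,

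$$J(\lambda;\hat p,\mu)\le2J(\lambda;\hat p,\hat\mu)+2\Delta,\tag{10}$$

and the same holds with $\mu$ and $\hat\mu$ exchanged.

Fix any penalty $\lambda$ on $\Omega$. Let $\kappa=\lambda_0+(C^4/(mK))^{1/3}$ and $\lambda^\circ=\lambda+\kappa$. Both halves of Theorem 2, applied to $(\hat p,\hat\mu)$, give

$$J(\hat\lambda;\hat p,\hat\mu)\lesssim\mathcal E_m(\hat p,\hat\mu)+\lambda_0\le J(\lambda^\circ;\hat p,\hat\mu)+\lambda_0 .$$

Using (10) on each side, we obtain $\mathbb E\,J(\hat\lambda;\hat p,\mu)\lesssim\mathbb E\,J(\lambda^\circ;\hat p,\mu)+\lambda_0$.

Finally, the operator $T$ for $(\lambda^\circ,\hat p,\mu)$ is an average of $K$ iid operators of Hilbert–Schmidt norm at most $C^2/\kappa$. Its mean is the operator for $(\lambda^\circ,p,\mu)$. By (5),

$$\mathbb E\,J(\lambda^\circ;\hat p,\mu)\le2J(\lambda^\circ;p,\mu)+\frac{2C^4}{\kappa^2Km}\le2J(\lambda;p,\mu)+4\kappa .$$

Substitute into (9) and take the infimum over $\lambda$. Replacing $m$ by $2m$ changes $J$ by at most a factor of 2, so Theorem 2 gives $\inf J\lesssim\mathcal E_{2m}+C^2/m$. This proves (1). $\square$

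When $\mu$ is known, we can balance the sampled features under $\mu$ with floor $C^2/m$, and use Lemma 2 in place of Lemma 5. The same proof, without step (10), then gives

$$\mathbb E\,\mathbf X[\hat f]\lesssim\mathcal E_m+\frac{C^2}m+\frac{C^2}K+\Big(\frac{C^4}{mK}\Big)^{1/3}.\tag{11}$$

## 3 Related Work

Rudi and Rosasco [2] obtain minimax rates for random feature ridge regression under source and capacity conditions, and Wang [3] extends these to rougher targets and heavier noise. Those results assume that $\eta$ is regular, and their optimality is over a family of problems with given exponents. Bach [4] analyzes sampling features by leverage scores. Theorem 2 assumes nothing about $\eta$, and its lower bound holds for each individual feature family and input distribution.

The closest upper bounds concern misspecified ridge regression. Hsu, Kakade and Zhang [5] bound the effect of noise through $\operatorname{tr}W^2$, but the effect of misspecification through $\operatorname{tr}W$. The bounds of Vaškevičius and Zhivotovskiy [6], and those of Mourtada, Vaškevičius and Zhivotovskiy [7] for clipped and related ridge predictors, also use first-order leverage. With $\operatorname{tr}W$ in place of $\operatorname{tr}W^2$, no penalty gives a cost below order $m^{-1/2}$ in Theorem 3(b) below.

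Lemma 5 uses leave-one-out arguments in the tradition of [6, 7]. That leaving a convex class can help was shown in [6], with a gap of order $\sqrt d$ for a $d$-dimensional ball. That agnostic and well-specified rates can differ was shown in [8].

In well-specified Gaussian models, linear estimators are minimax up to a constant on hyperrectangles [9], and up to logarithmic factors on a class of sets that includes linear images of cubes [10]. Those lower bounds place the truth inside the class. Ours lets it lie outside, which changes the rate, and it uses binary labels and random inputs.

Equation (2) modifies the equation for $\ell_1$ Lewis weights [11], which has $T^{-1}$ in place of $T(I+T)^{-2}$ and no floor. The contraction argument of Lemma 1 adapts that of Cohen and Peng [12]. Volume bounds for zonoids in Lewis position go back to Ball [13]. The net argument in Appendix A is familiar from proofs of Dvoretzky's theorem [14].

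## 4 Examples

Suppose that each $\phi_w$ is, up to sign, one of finitely many orthonormal functions, the $j$th having probability $p_j$. By Cauchy–Schwarz, it is best to give all copies of a function the same penalty $\lambda_j$. Then

$$J=\sum_j\Big[p_j\lambda_j+\frac1m\Big(\frac{C^2p_j}{\lambda_j+C^2p_j}\Big)^2\Big],$$

and minimizing term by term gives

$$\inf J\asymp\sum_j\min\Big\{\frac1m,\ \frac{(Cp_j)^{4/3}}{m^{1/3}}\Big\}.\tag{12}$$

When $Cp_j\ll m^{-1/2}$, the optimal smoother multiplies the $j$th empirical coefficient by about $(Cp_j\sqrt m)^{2/3}$. An empirical coefficient of typical size $m^{-1/2}$ is thus mapped far outside the interval $[-Cp_j,Cp_j]$ that the class allows. This is the high aim of the epigraph.

We apply (12) to the features used in the experiments of [1]. These are stumps $\operatorname{sign}(x_j-\tau)$, with $j$ uniform and $\tau$ standard normal. Take $C=1$, and let $\mu$ be uniform on $\{\pm1\}^n$. A stump equals $x_j$ when $|\tau|<1$, which has probability $\rho\approx0.6827$, and it is constant otherwise.

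**Theorem 3** (Decision stumps). *In this setting:*

*(a) $\mathcal E_m+1/m\asymp\min\{n/m,\ (mn)^{-1/3}\}+1/m$.*

*(b) Let $n=100m$. For any $K$, every learner that returns a weighted sum of $K$ random stumps with $\|\alpha\|_\infty\le1/K$ has $\sup_\eta\mathbb E\,\mathbf X\ge0.03\,m^{-1/2}$. Algorithm 1, run on the same $m$ examples with $K=m$, has $\mathbb E\,\mathbf X\lesssim m^{-2/3}$.*

*(c) Let $n=\lceil100\min\{K^2,(mK)^{2/3}\}\rceil$. Every learner whose prediction depends on the test point only through $K$ random stumps has*

$$\sup_\eta\mathbb E\,\mathbf X\ge\frac{0.4}{\sqrt n}\asymp\frac1K+\frac1{(mK)^{1/3}} .$$

*Both lower bounds hold even if the learner knows $\mu$.*

*Proof.* Part (a) follows from (12) and Theorem 2. The upper bound in (b) then follows from Theorem 1.

For the lower bounds, draw $g\sim N(0,I_n)$ once and let $y=\operatorname{sign}(g^\top x/\sqrt n+e)$, with $e$ standard normal. Then $\eta$ is odd, so it has mean zero. The function $f_g=\frac\rho n\sum_j\operatorname{sign}(g_j)x_j$ lies in $\mathcal F_p$. It satisfies $\|f_g\|^2\le1/n$ and

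$$\mathbb E\langle\eta,f_g\rangle=\tfrac{2\rho}\pi\arcsin\tfrac1{\sqrt{2n}}\ge\tfrac{0.3}{\sqrt n}.$$

For $n\ge100$, therefore,

$$\mathbb E\min_{\mathcal F_p}\mathbf R\le1-0.5/\sqrt n.\tag{13}$$

For a set $\mathcal I$ of coordinates, let $\eta_{\mathcal I}$ be the average of $\eta$ over the other coordinates. We claim that

$$\mathbb E\big\|\mathbb E[\eta_{\mathcal I}\mid\text{data}]\big\|^2\le\min\big\{|\mathcal I|/n,\ m|\mathcal I|/n^2\big\}.\tag{14}$$

To see this, reveal $g_j$ for $j\notin\mathcal I$ and the values inside the signs. By Jensen's inequality this can only increase the left side.

Let $\hat\xi$ be the posterior mean of $\sum_{j\in\mathcal I}g_jx_j/\sqrt n$. This field has variance $|\mathcal I|/n$, and its covariance kernel has mean square $|\mathcal I|/n^2$. As in Lemma 4, now with unit noise variance, $\mathbb E\|\hat\xi\|^2$ is at most the right side of (14).

The posterior mean of $\eta(x)$ is $F(\hat\xi(x)+\sum_{j\notin\mathcal I}g_jx_j/\sqrt n)$, where $F$ is odd and 1-Lipschitz and depends on $x$ only through the coordinates in $\mathcal I$. The second summand is symmetric under a sign change of the other coordinates. Averaging over them therefore leaves at most $|\hat\xi(x)|$ in absolute value, which proves (14).

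In (b), the output is $a_0+\sum_ja_jx_j$ with $|a_j|\le b_j$. Here $b_j$ is the fraction of sampled stumps equal to $x_j$, which is independent of $g$ and the data. By (14) with $\mathcal I=\{j\}$, we have $\mathbb E\langle\eta,\hat f\rangle\le\sqrt m/n$. So $\mathbb E\,\mathbf R[\hat f]\ge1-0.2/\sqrt n$, and (13) finishes the proof.

In (c), the output depends on a set $\mathcal I$ of at most $K$ coordinates, chosen independently of $g$ and the data. By (14),

$$\mathbb E\,\mathbf R[\hat f]\ge1-\min\{K/n,\ mK/n^2\}\ge1-0.1/\sqrt n,$$

and (13) applies again. $\square$

In part (c), $\mathcal E_m=o(n^{-1/2})$ whenever $K=o(m^2)$. So the terms involving $K$ in (1) and (11) cannot be improved. For $C=1$ and known $\mu$, order $m^2$ random features are necessary and sufficient to guarantee $O(\mathcal E_m+1/m)$ for every feature family.

A common penalty is not enough either. Let $m$ be a large fifth power, $C=1$, and let the features be the coordinates of a uniform point of a cube. Give $m^{2/5}$ of them probability $m^{-3/5}$ each, and share the remaining mass equally among $m^{6/5}$ others. By (12), $\mathcal E_m\asymp m^{-11/15}$. Now use the estimator of Lemma 2 with a constant $\lambda$.

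- If $\lambda\le100m^{-3/5}$, its excess risk at $\eta=0$ is $\operatorname{tr}W^2/m\gtrsim m^{-3/5}$.
- Otherwise, place the prior above on the second group, where $W$ has eigenvalues at most $0.01m^{-3/5}$. The expected risk is at least $1-0.02m^{-3/5}$, so the excess risk is $\gtrsim m^{-3/5}$ by (13).

## 5 Discussion and Conclusions

Against $\mathcal F_p$, tuning the first layer on the labels improves the worst-case excess risk by at most a constant factor and an additive $O(C^2/m)$. What can matter polynomially is how the second layer is regularized. The box that defines the competitor can be the wrong set to search, and the right penalties can be read off the unlabeled inputs.

Our results have three limitations. They concern the expected quadratic loss, whereas [1] treats Lipschitz losses with high probability. The constant in Lemma 4 is about $10^{-19}$, and we have not tried to improve it. Finally, when $K>m$ and $\mu$ is unknown, (1) contains the term $(C^2/m)^{2/3}$ where (11) has $C^2/m$. We do not know whether this gap is necessary.

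## A The Local Width of $\mathcal F_p$ under a Balanced Penalty

We use four standard facts. The first three concern $\mathbb R^d$.

- The set $\{\mathbb E\beta v:|\beta|\le1\}$ has volume $\frac{2^d}{d!}\mathbb E|\det(v_1,\dots,v_d)|$, where the $v_i$ are iid copies of the integrable random vector $v$ [15].
- For symmetric convex bodies, $\operatorname{vol}(Y\cap(Y'+z))$ is largest at $z=0$, by the Brunn–Minkowski inequality [14].
- Among convex bodies $Y$ of a given volume, a ball minimizes $\mathbb E\sup_{y\in Y}\langle g,y\rangle$ for standard Gaussian $g$ (Urysohn's inequality [14]).
- The supremum of a Gaussian process with variances at most $\varsigma^2$ is subgaussian about its mean, with variance proxy $\varsigma^2$. The minimum of $N$ such variables, each with mean at least $M$, has mean at least $M-\varsigma\sqrt{2\log N}$ [16].

*Proof of Lemma 3.* Write $\ell=\ell_\lambda$ and $\omega=\mathbb E\sup_{\mathcal L}\langle\xi,f\rangle$. Let $V$ be spanned by the eigenvectors of $T$ with eigenvalue at least 1, and let $d=\dim V$. Let $P$ be the projection onto $V$, and $Q=I-P$. Since $\mathbb E\lambda\le2D$, (3) gives

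$$\|Qf\|^2\le2D,\qquad\|T^{-1/2}Pf\|^2\le2D\qquad(f\in\mathcal F_p).\tag{15}$$

We prove two bounds on $\omega$, one for large $d$ and one for small $d$.

*First bound: $\omega\ge d/(16m)$.* Assume $d\ge1$, and let $v_w=CT^{-1/2}P\phi_w$. Then $\mathbb E[v_w\otimes v_w/\lambda(w)]=I_V$. Since $1/x\le4x/(1+x)^2$ for $x\ge1$, we also have $\|v_w\|\le2\sqrt m\,\lambda(w)$.

Let $Y=\sqrt m\,T^{-1/2}P\mathcal F_p$. The volume formula and Hadamard's inequality give

$$\operatorname{vol}Y=\frac{(2\sqrt m)^d}{d!}\mathbb E|\det(v_{w_1},\dots,v_{w_d})|\ \ge\ \frac1{d!}\,\mathbb E\frac{\det(v_{w_1},\dots,v_{w_d})^2}{\lambda(w_1)\cdots\lambda(w_d)}\ =\ 1 .$$

The last step is the identity $\mathbb E\det(a_1,\dots,a_d)^2=d!\det\mathbb E[a\otimes a]$ for iid vectors.

Let $B$ be the ball of radius $\sqrt{2mD}$ in $V$. Both $Y$ and $B'=T^{-1/2}B$ lie in $B$. Therefore

$$\operatorname{vol}Y\operatorname{vol}B'=\int_{2B}\operatorname{vol}(Y\cap(B'+z))\,dz\le\operatorname{vol}(2B)\operatorname{vol}(Y\cap B').$$

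Applying $T^{1/2}$ gives $\operatorname{vol}(\sqrt mP\mathcal F_p\cap B)\ge2^{-d}$. By (15), this body is contained in $\sqrt mP\mathcal L$.

A ball of volume $2^{-d}$ has radius at least $\frac12\sqrt{d/(2\pi e)}$, and a standard Gaussian $g$ in $V$ has $\mathbb E\|g\|\ge\sqrt{2d/\pi}$. Urysohn's inequality gives

$$\mathbb E\sup_{f\in\mathcal L}\langle g,f\rangle\ge\frac d{11\sqrt m}.$$

Since $W\succeq P/2$, the field $\xi$ is distributed as $g/\sqrt{2m}$ plus an independent centered Gaussian. Jensen's inequality now gives the first bound.

*Second bound: $\omega\ge D/3-3\sqrt{dD/m}$.* Define the seminorm

$$h(z)=\sup_{f\in\mathcal F_p}\langle z,f\rangle=C\,\mathbb E_w|\langle z,\phi_w\rangle| .$$

By (15), $\mathcal F_p\cap V^\perp\subset\mathcal L$. Since $\mathcal F_p$ is convex and weakly compact, the minimax theorem gives

$$\omega\ge\mathbb E\sup_{f\in\mathcal F_p\cap V^\perp}\langle\xi,f\rangle=\mathbb E\inf_{v\in V}h(Q\xi+v).$$

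Define $\ell_P$ and $\ell_Q$ as in (2), with $P\phi_w$ and $Q\phi_w$ in place of $\phi_w$. Then $\ell\le\ell_P+\ell_Q$ and $\mathbb E[\ell_P^2/\lambda]=\operatorname{tr}(PW^2)/m\le d/m$. By Cauchy–Schwarz, $\mathbb E\ell_P\le\sqrt{2dD/m}$. Because $W\succeq T(I+T)^{-2}$,

$$M:=\mathbb E\,h(Q\xi)\ge\sqrt{2/\pi}\;\mathbb E\ell_Q\ge\sqrt{2/\pi}\,\big(D-\sqrt{2dD/m}\big).\tag{16}$$

If $d=0$ or $M=0$, the second bound follows at once, so assume otherwise. The set $\{v\in V:h(v)\le2M\}$ has an $(M/2)$-net $\mathcal N$ for $h$ of size at most $9^d$, by the usual volume argument. For $v$ outside this set, $h(Q\xi+v)\ge2M-h(Q\xi)$. Hence

$$\inf_{v\in V}h(Q\xi+v)\ge\min\Big\{2M-h(Q\xi),\ \min_{v\in\mathcal N}h(Q\xi+v)\Big\}-\frac M2 .$$

There are at most $10^d$ variables in this minimum. Each has mean at least $M$, by convexity and symmetry. Each has variance proxy $D/m$, by (15) and $QWQ\preceq Q/2$. Thus

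$$\omega\ge M/2-\sqrt{2\log10}\,\sqrt{dD/m},$$

and (16) gives the second bound.

If $d/m\le D/324$, the second bound gives $\omega\ge D/6$. Otherwise the first gives $\omega\ge D/5184$. $\square$

## B A Bound for Clipped Ridge Regression that Uses $\operatorname{tr}W^2$

*Proof of Lemma 5.* Add an independent example $(x_0,y_0)$. Write $u_i=u(x_i)$ and $r_i=y_i-\langle u_i,\hat\theta\rangle$ for $0\le i\le m$, and let $\bar\theta=\mathbb E\hat\theta$. Then

$$\mathbb E\,\mathbf R[U\hat\theta]\le L(\bar\theta)+\mathcal V,\qquad\mathcal V=\mathbb E\langle u_0,\hat\theta-\bar\theta\rangle^2.\tag{17}$$

For $i\ge1$, let $\hat\theta^{(i)}$ be the solution with the $i$th example deleted, keeping the factor $1/m$. The normal equations give

$$\hat\theta-\hat\theta^{(i)}=\tfrac1mB_i^{-1}u_ir_i,\qquad B_i=I+\tfrac1m\sum_{1\le j\le m,\ j\ne i}u_ju_j^\top.\tag{18}$$

*Bias.* Taking expectations in the normal equations yields

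$$(I+\Sigma)(\bar\theta-\theta^*)=\mathbb E\big[u_0\langle u_0,\hat\theta\rangle-u_1\langle u_1,\hat\theta\rangle\big].$$

We may subtract $\hat\theta^{(1)}$ from $\hat\theta$ on the right, because it is independent of $u_0$ and $u_1$. By (18), both inner products are then at most $\epsilon|r_1|$ in absolute value. Comparison with $\theta=0$ shows that $\mathbb Er_1^2\le1$. For any scalar random variable $s$, Cauchy–Schwarz gives $\|(I+\Sigma)^{-1/2}\mathbb E[u_js]\|^2\le\mathbb Es^2$. Therefore

$$L(\bar\theta)-L(\theta^*)=\|(I+\Sigma)^{1/2}(\bar\theta-\theta^*)\|^2\le4\epsilon^2.\tag{19}$$

*Variance.* The Efron–Stein inequality [16] bounds the variance of a function of independent variables by the sum of its mean squared differences from functions that omit one variable. With (18), it gives

$$\mathcal V\le\sum_{i=1}^m\mathbb E\big[(u_0^\top B_i^{-1}u_i/m)^2r_i^2\big].$$

Consider the ridge fit to all $m+1$ examples, again with the factor $1/m$. Denote its residuals by $\tilde r_i$ and its hat matrix by

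$$H_{jl}=\tfrac1mu_j^\top\Big(I+\tfrac1m\sum_{i=0}^mu_iu_i^\top\Big)^{-1}u_l .$$

Let $N$ be the $2\times2$ matrix with entries $u_j^\top B_i^{-1}u_l/m$ for $j,l\in\{0,i\}$. The corresponding block of $H$ is $N(I+N)^{-1}$. Hence

$$|N_{0i}|=\det(I+N)\,|H_{0i}|\le(1+\epsilon)^2|H_{0i}| .$$

The analogue of (18) for deleting example 0 gives $|r_i|\le|\tilde r_i|+\epsilon|\tilde r_0|$ and $|\tilde r_0|\le|r_0|$. By exchangeability, $\mathbb E[H_{0i}^2\tilde r_i^2]=\mathbb E[H_{0i}^2\tilde r_0^2]$. Minkowski's inequality then gives

$$\mathcal V\le(1+\epsilon)^6\,\mathbb E\big[r_0^2(H^2)_{00}\big]\le3\,\mathbb E\big[r_0^2(H^2)_{00}\big].$$

Let $q=(|\langle u_0,\hat\theta\rangle|-1)_+$ be the amount removed by clipping. Then $r_0^2\le8+2q^2$ and $(H^2)_{00}\le H_{00}\le\epsilon\le1/6$. So

$$\mathcal V\le\frac{24}{m+1}\,\mathbb E\operatorname{tr}H^2+\mathbb Eq^2.\tag{20}$$

Clipping lowers the loss at $(x_0,y_0)$ by at least $q^2$, which cancels the last term.

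Finally, let $\hat\Sigma=\frac1{m+1}\sum_{i=0}^mu_iu_i^\top$, so that $\mathbb E\|\hat\Sigma-\Sigma\|_{HS}^2\le m\epsilon^2$. By (5),

$$\|H\|_{HS}=\big\|\psi\big(\tfrac{m+1}m\hat\Sigma\big)\big\|_{HS}\le2\|W\|_{HS}+2\|\hat\Sigma-\Sigma\|_{HS}.$$

Hence $\mathbb E\operatorname{tr}H^2\le8(\operatorname{tr}W^2+m\epsilon^2)$. Combining this with (17), (19) and (20) proves the lemma. $\square$
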